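# Information Limits for Recovering a Subhypergraph of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ vertices is hidden in an $m$-uniform hypergraph on $N$ vertices. Edges inside the set have law $P$, and all other edges have law $Q$. Yuan and Shang found the weak and exact recovery thresholds for fixed $m$ under a regularity condition on $(P,Q)$. We remove both assumptions. One criterion, with a sharp constant, governs recovery with $o(k)$ errors for all $2\le m\le n$, all $1\le k\le n$ and all $P,Q$. For regular distributions it extends the known thresholds to every order and every accuracy. For arbitrary distributions and $1\ll m\ll n$, it gives the weak recovery threshold in terms of trimmed Kullback–Leibler divergences. It also reveals an obstruction to exact recovery that comes from vertex sets of intermediate size.

## 1. Introduction

A weighted $m$-uniform hypergraph on $[N]$ is an array $A=(A_e)$ indexed by the $m$-subsets $e\subset[N]$, called edges. Let $S^*$ be a uniformly random $n$-subset of $[N]$. Given $S^*$, the entries are independent, and
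$$A_e\sim P\ \text{ if } e\subset S^*,\qquad A_e\sim Q\ \text{ otherwise.}$$
Edges inside $S^*$ are called *planted*. Throughout, $N\to\infty$, $2\le m\le n$ and $\limsup n/N<1$. The parameters $m,n,P,Q$ are known and may all depend on $N$. An estimator $\widehat S$ has *accuracy* $k$ if $|\widehat S\Delta S^*|=o_{\mathbb P}(k)$. Accuracy $n$ is weak recovery, and accuracy $1$ is exact recovery.

Hajek, Wu and Xu [2] determined both thresholds for $m=2$, and Yuan and Shang [1] did so for fixed $m$. Both papers bound the second derivative of a log moment generating function by the Kullback–Leibler divergences. Without such a condition their thresholds can be wrong, as noted in [2]. Gaussian weights are studied further in [3, 4]. Hou and Liu [5] treat more general hidden weighted graphs under a Lipschitz condition on Rényi divergences, and [6, 7, 8] treat general planted subgraphs with Bernoulli edges.

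Here the distributions and the order are unrestricted. Table 1 summarizes the results. It uses
$$K=\binom nm,\qquad d=\binom{n-1}{m-1},\qquad \ell=\log\frac Nn,\qquad D=D(P\|Q),$$
and the remaining symbols are defined in Section 2.

*Table 1. Sharp conditions for recovery.*

| Setting | Accuracy | Condition |
|---|---|---|
| any $m$, any $P,Q$ | any $k$ | $\Gamma(k')>1$ for some $k'=o(k)$ |
| any $m$, regular $P,Q$ | any $k$ | $dD\to\infty$, $KD>\log\binom Nn$, $dE_Q(\ell/d)>\log\frac Nk$ |
| $1\ll m\ll n$, any $P,Q$ | $n$ | $KD_y>\Lambda_{\lceil ne^{-y}\rceil}$ for all $y>0$ |

In [1, 2], exact recovery amounts to weak recovery together with a condition on single vertices. Example 2.5 shows that this principle fails in general, which is why $\Gamma$ involves subsets of $S^*$ of all sizes. As in [1], we leave the boundary itself undecided and set computation aside. We do not track how fast failure probabilities vanish.

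Conditions indexed by all parts of a planted object appear in [6, 7, 8] and, for support recovery, in [9]. Our converse uses the change of measure of [10] and the tilting argument of [11]. The main difficulty is that a union bound over the subsets of $S^*$ changes the constant in the threshold. We avoid this loss by grouping subsets according to the edges of large likelihood ratio that they meet.

## 2. Main Results

Let $p,q$ be densities of $P,Q$. Put $L=\log(p/q)\in[-\infty,\infty]$ and $L_e=L(A_e)$. We exclude the trivial case $P\perp Q$. Define
$$\phi(s)=\log\int p^sq^{1-s},\qquad E_Q(x)=\sup_{0<s<1}\{sx-\phi(s)\},\qquad B=-\phi(1/2).$$
Convexity gives $-2B\le\phi\le0$ on $(0,1)$. The function $E_Q$ is nondecreasing and $1$-Lipschitz, and $x^+\le E_Q(x)\le x^++2B$.

For $U\subset S^*$ with $|U|=r$, let $\mathcal E(U)$ be the set of planted edges meeting $U$. Put
$$K_r=|\mathcal E(U)|=\binom nm-\binom{n-r}m,\qquad \Lambda_r=\log\binom{N-n+r}{r},$$
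$$W(U)=\sum_{e\in\mathcal E(U)}L_e,\qquad G(U)=K_rE_Q\Big(\frac{W(U)}{K_r}\Big).$$
Thus $e^{\Lambda_r}$ counts the completions of $S^*\setminus U$ to an $n$-set, and $G(U)\ge W(U)$ measures the evidence for the true completion. For real $0<k\le n$, define
$$\Gamma(k)=\min_{U\subset S^*,\ |U|\ge k}\frac{G(U)}{\Lambda_{|U|}}.$$
The numerators involve only the planted edges. We write whp for "with probability tending to one".

**Theorem 2.1 (Recovery at every accuracy).** *Let $m,P,Q$ be arbitrary. Fix $\delta\in(0,1)$, and let $0<k'\le k\le n$ with $k'=o(k)$. The maximum likelihood estimator satisfies*
$$\mathbb P\big(\Gamma(k')\ge1+\delta,\ |\widehat S_{ML}\Delta S^*|\ge k\big)\to0.\tag{1}$$
*Conversely, every estimator satisfies*
$$\mathbb P\big(\Gamma(k)\le1-\delta,\ |\widehat S\Delta S^*|\le k'\big)\to0.\tag{2}$$

So accuracy $k$ is attainable if $\Gamma(k')\ge1+\delta$ whp for some $k'=o(k)$. Applying (2) at an intermediate scale shows that it is attainable only if $\Gamma(k')\ge1-o_{\mathbb P}(1)$ for some $k'=o(k)$. The theorem also covers success probabilities strictly between $0$ and $1$. For example, up to $o(1)$, the optimal probability of exact recovery lies between $\mathbb P(\Gamma(1)\ge1+\delta)$ and $\mathbb P(\Gamma(1)>1-\delta)$.

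In the proofs, $c,C$ are positive constants, and subscripts record dependence on auxiliary parameters. We pass to subsequences freely. Put $a_r=rm/n$ and $\lambda_r=\log(N/r)\ge\ell\ge c$. We use the elementary estimates
$$Km=nd,\qquad K\max\{1-e^{-a_r},\,r/n\}\le K_r\le rd,$$
$$\Lambda_r=r\lambda_r+O(r),\qquad cr\lambda_r\le\Lambda_r\le r(\lambda_r+1),\qquad \log\binom nr\le C_0\Lambda_r.$$
Also, $\sum_{r=1}^ne^{-\gamma\Lambda_r}\to0$ for every fixed $\gamma>0$.

Call a size $r\ge1$ *easy* if $K_rB\ge(C_0+2)\Lambda_r$, and *hard* otherwise. We may assume that $Nm/n+dB$ either is bounded (the *degenerate* case) or tends to infinity. In the latter case, for fixed $M$,
$$\lambda_r\to\infty\quad\text{uniformly over hard $r$ with }a_r\le M.\tag{3}$$
Indeed, such $r$ satisfy $\lambda_r\ge\log(Nm/(Mn))$ and $dB\le C_M\lambda_r$.

Given a constant $\tau\ge1$, call a planted edge *heavy* if $L_e>\tau$. The *closure* $\bar U$ of $U$ is $S^*$ minus the union of the heavy edges disjoint from $U$. We write $\bar r=|\bar U|$. Then $U\subset\bar U$, the two sets meet the same heavy edges, and $\bar U$ is its own closure.

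*Proof of Theorem 2.1.* **(Sufficiency).** In the degenerate case, Lemma 3.2 gives whp at least $cn$ vertices of $S^*$ that lie in no planted edge with $L_e>1$. Let $U$ consist of $r=\lceil k'\rceil=o(N)$ of them. Lemma 3.3(c), applied to $\emptyset\subset U$, gives $G(U)\le\Lambda_r/2+O(r)<\Lambda_r$. Hence (1) holds.

Now assume the nondegenerate case. Work on the event $\Gamma(k')\ge1+\delta$ and the events of Lemma 3.3. For $r$-sets $U\subset S^*$ and $V\subset[N]\setminus S^*$, let $\mathcal F(U,V)$ be the $K_r$ edges inside $(S^*\setminus U)\cup V$ that meet $V$. The set $(S^*\setminus U)\cup V$ is at least as likely as $S^*$ exactly when
$$\sum_{e\in\mathcal F(U,V)}L_e\ge W(U).\tag{4}$$
For each $r\ge k'$, we bound the probability of (4) for some $U,V$ by $Ce^{-c_\delta\Lambda_r}$. Summing over $r$ then proves (1). For easy $r$, the bound $\binom nre^{\Lambda_r-2K_rB}$ suffices. Let $r$ be hard, and let $\eta$ be a small constant chosen below.

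*Case 1: $a_r\le\eta$.* Lemma 3.3(b) gives $W(U)\ge-C\Lambda_r$. Let $\theta$ be the least number satisfying both $\theta\ge-C\Lambda_r$ and $K_rE_Q(\theta/K_r)\ge(1+\delta)\Lambda_r$. Then $W(U)\ge\theta$ for all $U$ of size $r$. Choose a deterministic $s$ with
$$s\theta-K_r\phi(s)\ge(1+3\delta/4)\Lambda_r.$$

The function $e^{sL-\phi(s)}$ is a likelihood ratio with respect to $Q$. For this pair of laws, the analogue of $B$ is $\phi(s)/2-\phi(s/2)\le2B$. Put $X=\max\{e^{sL-\phi(s)},\beta\}$, where $0<\beta<1/e$. Lemma 3.1 gives, for $t>0$,
$$\mathbb E_QX\le1+C\beta B,\qquad \mathbb E_QX^{-t}\le1+C_{\beta,t}B.$$

Let $\mathcal F(V)\supset\mathcal F(U,V)$ be all edges inside $S^*\cup V$ that meet $V$. Then
$$|\mathcal F(V)|\le r\binom{n+r-1}{m-1}\le rd\,e^{rm/(n-m)}\le(1+C\eta)K_r.$$
If (4) holds, then
$$\prod_{\mathcal F(V)}X_e\ge e^{(1+\delta/2)\Lambda_r}\qquad\text{or}\qquad\prod_{\mathcal F(V)\setminus\mathcal F(U,V)}X_e\le e^{-\delta\Lambda_r/4}.$$
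The first event does not involve $U$. By Markov's inequality, it occurs for some $V$ with probability at most $e^{(C\beta-\delta/2)\Lambda_r}$. The second occurs for some $U,V$ with probability at most $e^{(C_0+1-t\delta/4+C_{\beta,t}\eta)\Lambda_r}$. Choose $\beta$ small, then $t$ large, and then $\eta$ small.

*Case 2: $a_r>\eta$.* Here $KB\le C_\eta\Lambda_r$. Given the planted edges, Chernoff's inequality bounds the probability in question by
$$\sum_{|U|=r}\binom{N-n}re^{-G(U)}.\tag{5}$$
Sets with $G(U)\ge(C_0+2)\Lambda_r$ contribute at most $e^{-\Lambda_r}$. Call the other sets *relevant*.

By Lemma 3.3(b), a relevant set meets at most $C\Lambda_r/(\tau-1)$ heavy edges, and these edges determine its closure. By Lemma 3.3(e), there are at most $C_\eta\Lambda_r$ heavy edges in all. Put $\gamma=\delta/4$. For a sufficiently large constant $\tau$, the relevant sets therefore have at most $e^{\gamma\Lambda_r}$ distinct closures.

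Fix one such closure. Lemma 3.3(d) gives
$$G(U)\ge(1+\delta-\gamma)\Lambda_{\bar r}-C_{\tau,\gamma}\Lambda_r/a_r.\tag{6}$$
If $a_r\ge C_{\tau,\gamma}/\gamma$, then $G(U)\ge(1+\delta/2)\Lambda_{\bar r}$. Vandermonde's identity gives $\binom{\bar r}r\binom{N-n}r\le e^{\Lambda_{\bar r}}$. So this closure contributes at most $e^{-\delta\Lambda_r/2}$ to (5).

Otherwise (3) applies. Relevance and (6) give $\Lambda_{\bar r}=O(\Lambda_r)$. Hence $\bar r=O(r\lambda_r)$ and $\log\binom{\bar r}r=o(\Lambda_r)$. Since $G(U)\ge(1+\delta)\Lambda_r$, the contribution is again at most $e^{-\delta\Lambda_r/2}$.

Thus (5) is at most $2e^{-\delta\Lambda_r/4}$, which completes the proof of (1).

**(Necessity).** Call $\{|\widehat S\Delta S^*|\le k'\}$ *success*. In the degenerate case, $dE_Q(\ell/d)\le\ell+2dB=O(1)$. Lemma 3.6 with $r=\max\{1,k'\}$ then shows that success has vanishing probability.

In the nondegenerate case, suppose the probability in (2) is bounded below. Put $\gamma=\delta/8$ and take $\tau$ from Lemma 3.5. For each large $N$, there is a successful outcome on which the conclusions of Lemmas 3.3 and 3.5 hold and some $U$ of size $r\ge k$ has $G(U)\le(1-\delta)\Lambda_r$. This size is hard, by Lemma 3.3(a).

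Apply Lemma 3.5(b) to $\bar U$, and then Lemma 3.3(d). We obtain
$$(1-\delta/2)\Lambda_{\bar r}\le(1-\delta+C_{\tau,\gamma}/a_r)\Lambda_r.$$
Since $\Lambda_{\bar r}\ge\Lambda_r$, this forces $a_r=O(1)$, so $\lambda_r\to\infty$ by (3). It also gives $\bar r=O(r\lambda_r/a_r)$.

The set $U$ violates the conclusion of Lemma 3.5(b), so
$$\gamma\Lambda_r<\log\binom{\bar r}r\le r\log(\lambda_r/a_r)+O(r).$$
Therefore $a_r\le e^{-\gamma\lambda_r/2}$. In particular, $K_r\sim rd$, $dB=O(\lambda_r)$ and $\lambda_rm/n\to0$.

Lemma 3.5(a) gives $W(U)\ge r\ell-2\gamma\Lambda_r$. As $E_Q$ is nondecreasing and $1$-Lipschitz,
$$G(U)\ge K_rE_Q(\ell/d)-2\gamma\Lambda_r.$$
Hence $dE_Q(\ell/d)\le(1-\delta/2)\lambda_r$. The deterministic sequence $r=r_N\ge k'$ thus satisfies the hypotheses of Lemma 3.6. Success has vanishing probability, a contradiction. ∎

We next evaluate the criterion under the condition
$$P\ll Q,\qquad D<\infty,\qquad \phi''(s)\le CD\quad(0<s<1).\tag{7}$$
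This is weaker than the regularity condition of [1, 2].

**Theorem 2.2 (Regular distributions).** *Assume (7), and let $2\le m\le n$ and $1\le k\le n$ be arbitrary. Then $\widehat S_{ML}$ has accuracy $k$ if*
$$dD\to\infty,\qquad\liminf\frac{KD}{\log\binom Nn}>1,\qquad\liminf\frac{dE_Q(\ell/d)}{\log(N/k)}>1.\tag{8}$$
*If some estimator has accuracy $k$, then (8) holds with $\ge$ in place of $>$.*

Taylor's formula and (7) give
$$-tD\le\phi(1-t)\le-tD+Ct^2D.\tag{9}$$
The second condition in (8) implies $dD\ge2\ell$, and then (9) gives $dE_Q(\ell/d)\ge\ell+c\,dD$. So the third condition is redundant for $k=n$, and even for $k=\max\{1,ne^{-c\,dD/2}\}$. The error fraction is therefore exponentially small in $dD$, whereas the bound in [1] has order $(dD)^{-1/2}$.

For fixed $m$, the cases $k=n$ and $k=1$ are the thresholds of [1]. When $m\to\infty$ and $n\asymp N$, the denominator $n\log(N/n)$ used there would give the wrong constant.

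*Proof of Theorem 2.2.* Put $x=dE_Q(\ell/d)\ge\max\{\ell,dB\}$. From (7) and (9) we get $B\asymp D$, $E_Q(D)=D$, $\operatorname{Var}_PL\le CD$, and
$$\mathbb P\big(W(U)\le(1-\gamma)K_rD\big)\le e^{-c\gamma^2K_rD}\qquad(0<\gamma<1).\tag{10}$$

**(Sufficiency).** Since $x\to\infty$, there are $k'=o(k)$ and $\delta\in(0,1/4)$ with
$$x\ge(1+4\delta)\big(\log(N/k')+1\big),\qquad KD\ge(1+4\delta)\Lambda_n.$$
We show that $\Gamma(k')\ge1+\delta$ whp. Let $r\ge k'$.

If $a_r\le\delta$, then $K_r\ge(1-\delta)rd$. The probability that some $r$-set has $W(U)<K_r\ell/d$ is at most
$$\binom nre^{-K_r(x-\ell)/d}\le e^{r(\lambda_r+1)-(1-\delta)rx}\le e^{-2\delta\Lambda_r}.$$
Outside these events, $G(U)\ge(1-\delta)rx\ge(1+\delta)\Lambda_r$.

If $a_r>\delta$, then $K_r\ge c_\delta K$. Suppose first that $KD/n\to\infty$. By (10) and a union bound over $2^n$ sets, whp $W(U)\ge(1-o(1))K_rD$ for all these $U$. This suffices, because $\Lambda_r\le r\ell+n$ and $K_rD\ge rKD/n\ge(1+4\delta)r\ell$.

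Suppose instead that $KD=O(n)$. Then $KD\asymp n\asymp N$ and $m\to\infty$. For $r\le\epsilon n$ with $\epsilon$ a small constant, both $\log\binom nr$ and $\Lambda_r$ are small multiples of $K_rD$, so (10) suffices.

For $r>\epsilon n$, we claim that $W(U)\ge W(S^*)-o_{\mathbb P}(n)$ uniformly. If $m\ge n-1$, then $W(U)=W(S^*)$. Otherwise $K\ge\binom n2$, so $D\to0$. Since $K-K_r=o(K)$, Lemma 3.3(c) gives
$$W(S^*)-W(U)\le\gamma\Lambda_n+o(n)+\sum_{e\subset S^*}(L_e-\tau)^+.$$
The last sum has mean at most $K\mathbb E_PL^2/\tau=O(n/\tau)$. As $\gamma$ and $\tau$ are arbitrary, the claim follows. Finally, $W(S^*)=KD+O_{\mathbb P}(\sqrt n)$.

**(Necessity).** By Theorem 2.1, $\Gamma(k')\ge1-o_{\mathbb P}(1)$ for some $k'=o(k)$. If $U$ consists of the first $r$ vertices of $S^*$, then $G(U)\le K_rD+O_{\mathbb P}(\sqrt{K_rD})$. Taking $r=n$ gives the second condition. Taking $r=\lceil k'\rceil=o(N)$ gives $dD\ge(1-o(1))\Lambda_r/r\to\infty$.

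Suppose that $x\le(1-\delta)\lambda$ along a subsequence, where $\lambda=\log(N/k)$. Then $\lambda\ge dB\to\infty$ and $m=O(dD)=O(\lambda)$. Also $\delta\lambda\le\lambda-\ell\le\log n$. Thus $\lambda m/n\to0$, and Lemma 3.6 with $r=k$ gives a contradiction. ∎

When the order grows, weak recovery has an explicit threshold without (7). Let $F^{-1}$ be the quantile function of $L$ under $P$. Define
$$D_y=\int_0^{1-y/d}F^{-1}(u)\,du,\qquad \kappa=\inf_{y>0}\ \liminf_{N\to\infty}\frac{KD_y}{\Lambda_{\lceil ne^{-y}\rceil}}.$$
Thus $D_y$ is the divergence with the top $y/d$ of the law of $L$ removed.

**Theorem 2.3 (Weak recovery at growing order).** *Let $m\to\infty$ and $m=o(n)$, and let $P,Q$ be arbitrary. Weak recovery is possible if $\kappa>1$ and impossible if $\kappa<1$.*

*Proof.* Enlarge the probability space so that $L_e=F^{-1}(\xi_e)$ for planted $e$, with independent uniform $\xi_e$. Call $e$ *$y$-top* if $\xi_e>1-y/d$. There are $(y+o_{\mathbb P}(1))n/m$ such edges.

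**(Sufficiency).** Fix $0<y<z$. We show that whp
$$W(U)\ge\min\{2\Lambda_{|U|},\,(1-o(1))KD_z\}\quad\text{whenever }|U|\ge ne^{-y}.\tag{11}$$
This suffices. Indeed, $\Lambda_r/r$ is decreasing, so a fine finite grid of pairs $y<z$ gives $\Gamma(\epsilon n)\ge1+\delta$ whp, with $\delta$ independent of $\epsilon$. Let $\epsilon\to0$ slowly and apply (1).

If $KB/(n\ell)\to\infty$, the sizes in (11) are easy. So assume $KB=O(n\ell)$. Put $y'=(y+z)/2$ and fix a large $Y>z$.

Whp, every $U$ in (11) misses at most $y'n/m$ of the $Y$-top edges. To see this, condition on their number and list them in random order. A fixed subfamily of $j=\lceil y'n/m\rceil$ edges covers stochastically at least as many vertices as $jm$ independent uniform draws. By the bounded differences inequality, it leaves at least $ne^{-y}$ vertices uncovered with probability $e^{-\Omega(n)}$. There are only $e^{o(n)}$ subfamilies.

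Let $h_v=F^{-1}(1-v/d)$. Since $P(L\le-1)\le1/e$, eventually $h_Y\ge-1$. Suppose that $(v-y')h_v\ge C_1m\ell$ for $v=z$ or $v=Y$, where $C_1$ is a large constant independent of $Y$. Then Lemma 3.3(b) gives
$$W(U)\ge(v-y'-o(1))\frac nm(h_v-1)-Cn\ell\ge2\Lambda_n.$$
We may therefore assume that $h_z=O(m\ell)$ and $h_Y\le\gamma^2m\ell$, where $\gamma<e^{-y}$ can be made arbitrarily small by increasing $Y$.

Put $Z^v_e=L_e\mathbf 1\{e\text{ is not $v$-top}\}$ and $\mu=KD_z\ge cn\ell$. The number of $Y$-top edges missed by $U$ is at most the number of $z$-top edges, which carry the largest values. Hence
$$W(U)\ge\sum_{e\subset S^*}Z^z_e-\sum_{e\subset S^*\setminus U}Z_e^Y-o(n).\tag{12}$$
Lemma 3.1, applied under $Q$, gives $|\mathbb E_P[L;L\le1]|+\mathbb E_P[L^2;L\le1]=O(B)$. It follows that $K\mathbb E[Z^z;L>1]=O(\mu)$ and
$$K\mathbb E(Z^Y)^2\le K\mathbb E(Z^z)^2=O(m\ell\mu)=o(\mu^2).$$
So the first sum in (12) is $(1+o_{\mathbb P}(1))\mu$.

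The second sum has at most $K\exp(-me^{-y})$ terms. With $t=1/(\gamma\ell)$,
$$\frac Kt\log\mathbb Ee^{tZ^Y}\le K\mathbb EZ^Y+te^{\gamma m}K\mathbb E(Z^Y)^2\le O(me^{\gamma m}\mu).$$
By Chernoff's inequality and a union bound over $2^n$ sets, whp the second sum is at most $o(\mu)+\gamma n\ell$ for every $U$ in (11). Since $\gamma$ is arbitrary, (11) follows.

**(Necessity).** Reveal the $y$-top edges. By Lemma 3.2, they leave $r=(e^{-y}+o_{\mathbb P}(1))n$ planted vertices uncovered. Conditionally, $S^*$ is uniform over $e^{\Lambda_r}$ sets. The other planted edges are independent, with a law $P'$ satisfying $dP'/dP\le(1-y/d)^{-1}$. The conditional mutual information between $S^*$ and $A$ is therefore at most
$$KD(P'\|Q)\le\frac{KD_y}{1-y/d}+O(n/m).$$
Weak recovery implies $H(S^*\mid A)=o(n\ell)$, by Fano's inequality. Hence $KD_y\ge(1-o(1))\Lambda_{\lceil ne^{-y}\rceil}$ for every $y>0$. ∎

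For binary hypergraphs, no bound on the ratio of the edge probabilities is needed.

**Corollary 2.4.** *Let $1\ll m\ll n$, $P=\mathrm{Bern}(p_1)$ and $Q=\mathrm{Bern}(p_0)$, with $0<p_0<p_1$. Weak recovery is possible if $dp_1\to\infty$ and $\liminf KD/\log\binom Nn>1$. The same conditions with $\ge$ are necessary.*

*Proof.* If $y>dp_1$, then $D_y\le0$. If $dp_1\to\infty$, then $D\ge p_1\log(p_1/p_0)-p_1$ gives
$$K(D-D_y)=\frac{Ky}d\log\frac{p_1}{p_0}=o(KD)+o(n).$$
Apply Theorem 2.3. ∎

**Example 2.5 (An intermediate obstruction).** Let $N=n^2$, $m=\lfloor\sqrt n\rfloor$ and $Q=\mathcal N(0,1)$. Let $P=(1-\pi)\mathcal N(\sigma,1)+\pi\delta_*$, where $*$ is an extra symbol, $d\pi=\frac14\log n$ and $d\sigma^2=\log^2n$.

By Lemma 3.2, the edges labelled $*$ cover all of $S^*$ except a set $U$ of size $(1+o_{\mathbb P}(1))n^{3/4}$. So weak recovery is possible. The single-vertex condition also holds with an unbounded margin, since $dE_Q(\ell/d)\ge dB\gg\log N$. However,
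$$G(U)\le W(U)^++2KB=O_{\mathbb P}(\sqrt n\log^2n)=o_{\mathbb P}(\Lambda_{|U|}).$$
By (2), even accuracy $n^{3/4}$ is unattainable.

## 3. Proof of Additional Lemmas

### 3.1. Lemmas on the planted edges

**Lemma 3.1.** *Let $f$ be bounded on $[-\infty,\infty]$, with $|f(x)-ax|\le bx^2$ for $|x|\le1$. Then $|\mathbb E_Pf(L)|+|\mathbb E_Qf(L)|\le CB$, where $C$ depends only on bounds for $|a|$, $b$ and $|f|$. In particular, $(P+Q)(|L|>1)\le CB$.*

*Proof.* Treating $|L|\le1$ and $|L|>1$ separately shows that $|pf(L)-a(p-q)|$ and $|qf(L)-a(p-q)|$ are at most $C(\sqrt p-\sqrt q)^2$. Integrate, using $\int(p-q)=0$ and $\int(\sqrt p-\sqrt q)^2\le2B$. ∎

**Lemma 3.2.** *Mark the planted edges independently with probability $\pi\to0$. If $d\pi m/n\to0$ and $n(1-\pi)^d\to\infty$, then $(1+o_{\mathbb P}(1))n(1-\pi)^d$ vertices of $S^*$ lie in no marked edge.*

*Proof.* Two vertices share at most $dm/n$ planted edges. Both are therefore uncovered with probability $(1+o(1))(1-\pi)^{2d}$. Apply Chebyshev's inequality. ∎

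**Lemma 3.3.** *Fix $\tau\ge1$ and $\gamma>0$. Whp, the following hold for all $U\subset U'\subset S^*$, where $r=|U|$ and $j=|U'|$.*

- (a) *If $r$ is easy, then $W(U)\ge2\Lambda_r$.*
- (b) $\sum_{\mathcal E(U)}\min\{L_e,1\}\ge-C(\Lambda_r+K_rB)$.
- (c) $\sum_{\mathcal E(U')\setminus\mathcal E(U)}\min\{L_e,\tau\}\le\gamma\Lambda_j+C_{\tau,\gamma}(K_j-K_r)B$.
- (d) *If $r$ is hard, then $G(\bar U)\le G(U)+\gamma\Lambda_{\bar r}+C_{\tau,\gamma}\Lambda_r/a_r$.*
- (e) *At most $C(KB+\Lambda_1)$ planted edges have $L_e>1$.*

*Proof.* We have $\mathbb E_Pe^{-L/2}=e^{-B}$ and $\mathbb E_Pe^{-\min\{L,1\}}\le1+P(L>1)\le1+CB$. Markov's inequality and a union bound give (a) and (b), each with failure probability at most $e^{-\Lambda_r}$ at size $r\ge1$.

For (c), there are at most $\binom nj2^j\le e^{C\Lambda_j}$ pairs with $|U'|=j$. Lemma 3.1 gives $\mathbb E_Pe^{t\min\{L,\tau\}}\le1+C_{t,\tau}B$. Apply Markov's inequality with $t=(C+1)/\gamma$.

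For (d), no edge of $\mathcal E(\bar U)\setminus\mathcal E(U)$ is heavy. So (c) and $-\phi\le2B$ give
$$G(\bar U)\le G(U)+\gamma\Lambda_{\bar r}+C_{\tau,\gamma}(K-K_r)B.$$
Now use $K-K_r\le K_r/(e^{a_r}-1)\le K_r/a_r$ and the hardness of $r$.

The count in (e) is binomial with mean at most $CKB$, so Chernoff's inequality applies. ∎

### 3.2. Lemmas for the converse

For $T\subset[N]$, let $\mathbb P_T$ be the law of $A$ when exactly the edges inside $T$ have law $P$.

**Lemma 3.4.** *For each $(n-r)$-set $T$, let $\mathcal L_T(A)$ be a list of $r$-subsets of $[N]\setminus T$. The expected number of $r$-sets $U\subset S^*$ with $W(U)\le\theta$ and $U\in\mathcal L_{S^*\setminus U}$ is at most*
$$\binom nre^{\theta-\Lambda_r}\max_T\mathbb E_T|\mathcal L_T|.$$

*Proof.* On $\{W(U)\le\theta\}$ we have $\mathbb P_{T\cup U}\le e^\theta\mathbb P_T$. Sum over $U$ and $T$, and use $\binom N{n-r}/\binom Nn=\binom nre^{-\Lambda_r}$. ∎

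**Lemma 3.5.** *Fix $\gamma\in(0,1/4)$, and let $\tau$ be a sufficiently large constant. Let $k\le n$ and $k'=o(k)$. Outside an event of vanishing probability, $|\widehat S\Delta S^*|\le k'$ implies the following for all $U\subset S^*$ of size $r\ge k$.*

- (a) $W(U)\ge(1-\gamma)\Lambda_r-\log\binom nr$.
- (b) *If $\binom{\bar r}r\le e^{\gamma\Lambda_r}$, then $G(U)\ge(1-3\gamma)\Lambda_r$.*

*Proof.* Let $\mathcal L_T$ list the sets $U$ with $|(T\cup U)\Delta\widehat S|\le k'$. Any two differ by at most $k'$ swaps. Hence, uniformly in $r\ge k$,
$$|\mathcal L_T|\le\sum_{j\le k'}\binom rj\binom Nj=e^{o(\Lambda_r)}.$$
Lemma 3.4, summed over $r$, gives (a).

The event $\binom{\bar r}r\le e^{\gamma\Lambda_r}$ depends only on the edges inside $T=S^*\setminus U$. Let $\alpha$ be its probability, and put $\pi=P(L>\tau)$. Count the $r$-sets that satisfy this event and meet no heavy edge. They all have the same closure as the empty set, so there are at most $e^{\gamma\Lambda_r}$ of them. Taking expectations gives
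$$\binom nr\alpha(1-\pi)^{K_r}\le e^{\gamma\Lambda_r}.$$
Apply Lemma 3.4 again, emptying $\mathcal L_T$ when the event fails. Outside an event of vanishing probability, on success every $U$ in (b) satisfies
$$W(U)\ge(1-2\gamma)\Lambda_r+K_r\log(1-\pi).\tag{13}$$

The conclusion of (b) follows from Lemma 3.3(a) if $r$ is easy. It follows from (a) if $\log\binom nr\le\gamma\Lambda_r$. If $r>n-m$, then $W(U)=W(S^*)$, and it follows from (a) applied to $S^*$.

In the remaining case, $r\log n\ge\gamma\Lambda_r$, which forces $n\to\infty$. Also $K_r\ge r(n-1)/2$. This follows from $K\ge\binom n2$ if $m\le n-2$, and from $r=1$, $K_1=n-1$ if $m=n-1$. Hardness now gives $B=O(\log n/n)$. Hence $\pi\le CB\to0$ and $K_r\pi\le C\Lambda_r$, so (13) becomes
$$W(U)+K_r\pi\ge(1-2\gamma-o(1))\Lambda_r.$$
Take $s=1-\tau^{-1/2}$. The integrand below is nonnegative, and restricting it to $\{L>\tau\}$ gives
$$-\phi(s)\ge\int\big(sp+(1-s)q-p^sq^{1-s}\big)\ge\pi\big(s-e^{-\sqrt\tau}\big).$$
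Thus $G(U)\ge s(W(U)+K_r\pi)-Ce^{-\sqrt\tau}\Lambda_r\ge(1-3\gamma)\Lambda_r$ for large $\tau$. ∎

**Lemma 3.6.** *Let $1\le r\le n$ and $\lambda=\log(N/r)\to\infty$. Suppose that $dB=O(\lambda)$, $\lambda m/n\to0$ and $dE_Q(\ell/d)\le(1-\delta)\lambda$ for a fixed $\delta>0$. Then $\mathbb P(|\widehat S\Delta S^*|\le r)\to0$ for every estimator.*

*Proof.* We have $d\ge n-1\gg\lambda$, so $B\to0$. Fix a small $\gamma>0$ and put
$$\varphi(s)=d\log\mathbb E_Q[e^{sL};|L|\le\tau],\qquad s\in[\gamma,1-\gamma].$$
By Lemma 3.1, the truncation removes at most $Ce^{-\gamma\tau}B$ from the expectation. For a large constant $\tau$, therefore,
$$-C\lambda\le d\phi(s)-\gamma\lambda\le\varphi(s)\le0.$$
Let $s$ maximize $g(s)=s\ell-\varphi(s)$ on $[\gamma,1-\gamma]$. Then $g(s)\le(1-\delta+\gamma)\lambda$. Put
$$\theta=\varphi'(s),\qquad I_Q=g(s)+s(\theta-\ell),\qquad I_P=I_Q-\theta.$$
If $\theta>\ell$, then $s=\gamma$, and convexity gives $\theta\le C\lambda$. If $\theta<\ell$, then $s=1-\gamma$ and $\theta\ge-C\lambda$. Here $C$ does not depend on $\gamma$, and $0\le\ell\le\lambda$. So in all cases, for small $\gamma$,
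$$\max\{I_Q,\ I_P+\ell\}\le g(s)+C\gamma\lambda\le(1-\delta/2)\lambda.\tag{14}$$

Let $R$ be the law with $dR/dQ=e^{sL-\varphi(s)/d}\mathbf 1\{|L|\le\tau\}$. Under $R$, a sum of $d$ independent copies of $L$ has mean $\theta$ and, by Lemma 3.1, variance $O(\lambda)$. For $i\in S^*$, define
$$Y_i=\mathbf 1\{|W(\{i\})-\theta|\le\lambda^{2/3}\}\prod_{e\in\mathcal E(\{i\})}\frac{dR}{dP}(A_e).$$
Then $\mathbb EY_i\to1$, and $Y_i\le e^{I_P+\lambda^{2/3}}=o(n/r)$ by (14). Lemma 3.1 also gives $\mathbb E_P(dR/dP)^2=1+O(B)$. Two vertices share at most $dm/n$ planted edges, so for $i\ne j$,
$$\mathbb EY_iY_j\le e^{O(Bdm/n)}\to1.$$
By Chebyshev's inequality, $\sum_iY_i\ge n/2$ whp. Hence whp at least
$$n_1=\tfrac12ne^{-I_P-\lambda^{2/3}}\gg r$$
vertices of $S^*$ satisfy $W(\{i\})\le\theta+\lambda^{2/3}$. If $|\widehat S\Delta S^*|\le r$, at least $n_1/2$ of them belong to $\widehat S$.

Apply Lemma 3.4 to singletons. Let $\mathcal L_T$ list the vertices of $\widehat S\setminus T$ when there are at most $r+1$ of them, and let it be empty otherwise. Each of the $n_1/2$ vertices just found is counted in that lemma. By (14), the expected count is at most
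$$\frac{n(r+1)e^{\theta+\lambda^{2/3}}}{N-n+1}=O\big(n_1e^{I_Q-\lambda+2\lambda^{2/3}}\big)=o(n_1).$$
Markov's inequality completes the proof. ∎
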